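# What Averaging Costs a Competitive CoEA on Bit-String Bilinear Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A competitive co-evolutionary algorithm (CoEA) has to turn the outcomes of many interactions into one fitness value. For the $(1,\lambda)$ CoEA on BILINEAR over the integers, Hevia Fajardo and Lehre (GECCO 2023) reported an exponential gap between using the average and using the worst outcome. Their experiments suggested the same gap on bit strings.

We show that the gap on bit strings is much smaller, and determine it for constant $\lambda$. We assume standard bit mutation, an optimum away from the boundary, and a polynomially bounded $\lambda$ large enough for selection to overcome genetic drift (a constant suffices).

For constant $\lambda$ and a start not too close to the optimum, averaging takes $\Theta(n^{1+\theta^*})$ expected generations, with an explicit $\theta^*>0$. For growing $\lambda$ it is superpolynomial but at most quasi-polynomial. The worst outcome takes $O(n\log n)$ expected generations, and from linear distance no monotone aggregation is faster, both up to factors polylogarithmic in $\lambda$.

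## CCS CONCEPTS

• Theory of computation → Theory of randomized search heuristics.

## KEYWORDS

Runtime analysis, Competitive coevolution, Fitness aggregation, Lower bounds

## 1 INTRODUCTION

Competitive CoEAs evaluate a solution by letting it play against an evolving population of opponents. On intransitive problems the populations may chase each other in cycles [10]. Whether these cycles approach an optimum can depend on the *fitness measure*, the rule that aggregates the payoffs of an individual.

BILINEAR is the standard benchmark for this behaviour. Lehre [7] proved that a population-based CoEA approximates its optimum on bit strings in polynomial time. Hevia Fajardo, Lehre and Lin [5] proved an $O(n^{1.5})$ bound for a local search with pairwise dominance, on a variant with the optimum near the centre; see [8] for tail bounds. Archives and diversity mechanisms also give polynomial runtimes [4].

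The closest work is by Hevia Fajardo and Lehre [3], who study the $(1,\lambda)$ CoEA over the integers. They state an exponential lower bound for the average payoff, and a quadratic upper bound for the worst payoff with deterministic offspring. They ask whether this dichotomy carries over to other search spaces, including bit strings, and conclude from experiments that it does. To our knowledge, neither measure had a runtime bound on bit-string BILINEAR.

We show how far the dichotomy really extends. All results hold under Assumption (A) of Section 2.3, summarised in the abstract. In Section 3 we assign an index $\theta$ to every weighted average of the sorted payoffs, and in Section 4 we study mutation.

In Section 5 we prove that, for constant $\lambda$, the expected runtime is $O(n\log n)$ if $\theta\le0$. It is $\Theta(n^{1+\theta})$ if $\theta$ is at least a positive constant and the start is not too close to the optimum. For example, take the optimum in the centre, uniform initialisation and any constant $\lambda\ge2$. Then averaging needs

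$$\Theta\big(n^{1+\mu^2/(2\sigma^2)}\big)$$

expected generations. Here $\mu$ and $\sigma^2$ are the mean and variance of the maximum of $\lambda$ independent variables, each the difference of two independent Poisson$(1/2)$ variables.

| $\lambda$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| exponent (rounded) | 1.2 | 2.0 | 3.0 | 4.3 | 8.9 |

Polynomials of such degrees may explain the exploding runtimes observed in [3].

In Section 6 we show that the worst payoff is optimal among all monotone measures, from linear distance and up to factors polylogarithmic in $\lambda$. We also find that the index of the $j$-th worst payoff changes sign at $j=\lambda^{1/2+o(1)}$.

It is noted in [3] that genetic drift helps when the optimum is in the centre. We find that it damps the cycles around off-centre optima too, because the cycles respond to how the drift varies with position.

Our method follows Lamperti's treatment of processes with vanishing drift [6], and the technique of adding bounded corrections to a potential function (see [9]). Crane et al. [1] reduced another rotating planar walk to Lamperti's problem. We use no lemma from [3]. In particular, Lemma 4.6 there bounds the fluctuations within a quadrant independently of the time spent in it, which the central limit theorem rules out. These fluctuations determine our exponent.

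## 2 PRELIMINARIES

We write $|x|$ for the number of ones in $x$, and $s^+=\max\{s,0\}$.

### 2.1 The $(1,\lambda)$ CoEA

The algorithm keeps two parents $x,y\in\{0,1\}^n$. Generation $t=1,2,\dots$ proceeds as follows.

1. Create populations $P_t$ and $Q_t$ of $\lambda$ independent offspring of $x$ and $y$ respectively, flipping each bit independently with probability $1/n$.
2. Let every $x'\in P_t$ play every $y'\in Q_t$. Then $x'$ receives $\text{BILINEAR}(x',y')$ and $y'$ receives the negative.
3. Apply a fitness measure $f:\mathbb R^\lambda\to\mathbb R$ to the payoffs of each offspring. A fittest offspring of each population becomes its parent, with ties broken uniformly at random.

A measure is *monotone* if strictly increasing all payoffs strictly increases the fitness. It is *rank-weighted* if it equals $\sum_j\omega_j\cdot(j\text{-th smallest payoff})$, with $\omega_j\ge0$ and $\sum_j\omega_j=1$. Rank-weighted measures are monotone. They include the average $f^{\rm avg}$, the worst payoff $f^{\rm wrs}$ and the median.

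### 2.2 Bilinear

We use the function from [7] that appears in the experiments of [3]:
$$\text{BILINEAR}(x,y)=|y|(|x|-\beta n)-\alpha n|x|,\qquad \alpha n,\beta n\in\mathbb N.$$
With indices taken modulo 4, put
$$z_0=|y|-\alpha n,\quad z_1=|x|-\beta n,\quad z_2=-z_0,\quad z_3=-z_1.$$
Up to an additive constant, the player who controls $z_{i+1}$ receives $z_iz_{i+1}$. The optimum is $z=0$.

The runtime $T$ is the first generation in which $P_t\times Q_t$ contains an optimal pair. It corresponds to $\lambda^2T$ evaluations. The state $z$ of the parents is a finite Markov chain, which we send to $0$ in generation $T$.

Let $\|z\|=|z_0|+|z_1|$, let $d\ge1$ be its initial value, and let $m=\min\{|z_0|,|z_1|\}$. A state $z\ne0$ is in

- *quadrant* $q$ if $z_q>0$ and $z_{q+1}\ge0$;
- *cone* $i$ if $z_i\ge|z_{i+1}|$. In that case $m=|z_{i+1}|$ and $z_i\ge\|z\|/2$.

### 2.3 Notation

The *step* of $z_i$ made by an offspring is its value of $z_i$ minus that of its parent. Let $M_i$ be the largest step of $z_i$ in a generation, so that the smallest is $-M_{i+2}$. For a function of the steps of $z_i$, the symbols $\mathrm E_s$ and $\Pr_s$ refer to a parent with $z_i=s$. Define
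$$\mu_i=\mathrm E_0[M_i],\quad\sigma_i^2=\mathrm{Var}_0[M_i],\quad w_i=\mu_i+\mu_{i+2},\quad S=\sum_{i=0}^3\frac{w_i\sigma_{i+1}^2}{\mu_{i+1}}.$$

**Assumption (A).** *For a constant $\delta\in(0,1/2]$ we have $\alpha,\beta\in[\delta,1-\delta]$, $2\le\lambda\le n^{1/\delta}$ and $\mu_i\ge\delta$ for all $i$. Moreover, $n$ is sufficiently large in terms of $\delta$.*

We assume (A) throughout, and hidden constants may depend on $\delta$. The condition on $\mu_i$ says that selection can move each parent in both directions. For small $\delta$ it holds for all $\lambda\ge2$ if $\alpha=\beta=1/2$. For other $\alpha,\beta$ it holds once $\lambda$ exceeds a constant, by Lemma 4.2, whose proof does not use it.

Let $\ell=2+\ln\lambda$. The letters $K,K_0,K_1,\dots$ denote numbers between $2$ and $\ell^{O(1)}$, and an unnumbered $K$ may grow between occurrences. For constant $\lambda$ they are all constants.

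Let $J$ be the largest number of bits flipped in any of the $2\lambda$ offspring, and let $W=e^{J/\ell}$. For constant $c>0$ we have $\mathrm E[e^{cJ}]\le2\lambda\exp(e^c)$, so Jensen's inequality gives $\mathrm E[W^c]=O(1)$. Also
$$J\le\ell W,\qquad \mathbf 1[J\ge r]\le We^{-r/\ell}.\tag{1}$$

We write $\tilde O(a)$ for a quantity of absolute value at most $Ka$, or at most $KW^{O(1)}a$ if it is random. Products and expectations respect this notation. An event that requires $J\ge\|z\|/K$ is called *negligible*. By (1), its indicator is $\tilde O(\|z\|^{-2})$.

Finally, $\Delta F$ is the change of $F(z)$ in one generation from a given state. We use additive drift [2] in the following form. If $\mathrm E[\Delta F]\le c$ before a stopping time $\tau$, then the expected change of $F$ up to time $\tau\wedge t$ is at most $c\,\mathrm E[\tau\wedge t]$.

## 3 ANALYSIS OF THE FITNESS MEASURES ON BILINEAR

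Away from the axes, all monotone measures make the same decisions.

**Lemma 3.1.** *Let the measure be monotone, and suppose that all offspring of the player controlling $z_i$ have $z_i>0$. Then $\Delta z_{i+1}=M_{i+1}$.*

**Proof.** No optimum is sampled, and against every opponent the payoff $z_iz_{i+1}$ is strictly increasing in $z_{i+1}$. □

The measures differ in when the other player turns back. Let $L_i=\sum_j\omega_j\cdot(j\text{-th largest step of }z_i)$.

**Lemma 3.2.** *In the situation of Lemma 3.1, let the measure be rank-weighted and let the parent have $z_{i+1}=s$. Then $\Delta z_i$ is the smallest step of $z_i$ if $s+L_{i+1}>0$, the largest if $s+L_{i+1}<0$, and the step of a uniformly chosen offspring otherwise.*

**Proof.** Up to a constant, an offspring with $z_i=r>0$ has fitness $-r(s+L_{i+1})$. □

**Definition 3.3 (Index).** Let $\chi(s)=\mathbf 1[s>0]+\frac12\mathbf 1[s=0]$. Let $\bar\xi_i$ be the mean step of $z_i$ of a single offspring at $z_i=0$, and put $\vartheta_i=(\mu_i-\bar\xi_i)/w_i\in[0,1]$. Let
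$$\pi_i(s)=\Pr\nolimits_s[s+L_{i+1}>0]+\vartheta_i\Pr\nolimits_s[s+L_{i+1}=0],$$
with $\pi_i(s)=\chi(s)$ if $z_{i+1}=s$ is infeasible. Define
$$\rho_i=\sum_{s\in\mathbb Z}\big(\pi_i(s)-\chi(s)\big),\qquad \theta^*=\frac{w_0w_1}{S},\qquad\theta=\theta^*-\frac1S\sum_{i=0}^3w_i\rho_i.$$
We call $\theta$ the *index* of the measure.

Informally, $\rho_i$ says how far ahead of the axis the player turns back. Note that $w_{i+2}=w_i$ and $\vartheta_i+\vartheta_{i+2}=1$.

**Lemma 3.4.** *If $\omega_j=\omega_{\lambda+1-j}$ for all $j$, as for the average and the median, then $\theta=\theta^*$.*

**Proof.** Here $L_{i+3}=-L_{i+1}$, so $\pi_{i+2}(-s)=1-\pi_i(s)$. Since $\chi(-s)=1-\chi(s)$, we get $\rho_{i+2}=-\rho_i$. □

## 4 ANALYSIS OF THE MUTATION OPERATOR

Fix $i$ and write $M=M_i$. Call a bit *good* if flipping it increases $z_i$. A parent with $z_i=s$ has $N=N_0-s$ good bits, where $\delta n\le N_0\le(1-\delta)n$. For $j\ge0$, a single step $\xi$ satisfies
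$$b_j/4\le\Pr\nolimits_s[\xi=j]\le\Pr\nolimits_s[\xi\ge j]\le b_j:=\binom Nj n^{-j}\le\frac1{j!}.\tag{2}$$

**Lemma 4.1.** *For every feasible $s$:*

- *(a) If $|F(j)|\le e^{|j|/\ell}$ for all $j$, then $\mathrm E_s[F(M)]=\mathrm E_0[F(M)]+\tilde O(|s|/n)$.*
- *(b) $\mathrm E_s[M]=\mu_i-gs/n$ for some $g=g(s)\in[1/K,K]$.*
- *(c) If $|s|\le\delta n/2$, then two consecutive values of $M$ each have probability at least $1/K$. In particular, $\mathrm{Var}_s[M]\ge1/K$.*

**Proof.** First let $|s|\le\delta n/2$. Since $\Pr[M\ge0]\ge1/4$ and $\mathrm E[J]=O(\ell)$, some $0\le j=O(\ell)$ has $\Pr[M=j]=\Omega(1/\ell)$. Let $U$ be the event that $M=j+1$ and exactly one offspring attains this value. Then
$$\Pr[M=j]\le\lambda\Pr[\xi=j]\Pr[\xi\le j]^{\lambda-1},\qquad\Pr[U]=\lambda\Pr[\xi=j+1]\Pr[\xi\le j]^{\lambda-1}.$$
As $b_{j+1}/b_j=(N-j)/(n(j+1))=\Omega(1/\ell)$, inequality (2) gives $\Pr[U]=\Omega(\ell^{-2})$. This proves (c).

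Couple the parents $s$ and $s+1$ by making one good bit bad and flipping the same positions. Offspring that flip this bit lose 2 from their step, and the others are unaffected. Thus $M$ cannot increase, and it changes only if the first maximiser for $s$ flips this bit.

Given the numbers of good and bad flips of all offspring, this has probability at most $J/N$. On $U$ it has probability at least $1/n$, and then $M$ does decrease. Hence
$$\big|\mathrm E_{s+1}[F(M)]-\mathrm E_s[F(M)]\big|\le\mathrm E[2WJ/N]=\tilde O(1/n),\qquad\mathrm E_s[M]-\mathrm E_{s+1}[M]\ge\frac1{Kn}.$$
Summing gives (a) and the bound $g\ge1/K$ for $|s|\le\delta n/2$.

For larger $|s|$, part (a) holds because both expectations are $O(1)$, and $g\ge1/K$ follows because $\mathrm E_s[M]$ is monotone in $s$. The bound $g\le K$ is (a) with $F(j)=j/\ell$. □

**Lemma 4.2.** *We have $\sigma_i^2=O(1)$. As $\lambda\to\infty$, we have $\mu_i\sim\ln\lambda/\ln\ln\lambda$, and eventually $\Pr_0[|M-\mu_i|\ge\mu_i/2]\le\lambda^{-1/3}$.*

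**Proof.** Take $s=0$, and let $k$ be the largest integer with $\lambda b_k\ge1$. Since $(\delta/2)^j\le j!\,b_j\le1$ for $j\le\delta n/2$, we have $k\sim\ln\lambda/\ln\ln\lambda$. From (2) and $b_{j+h}\le b_j/h!$,
$$\Pr[M>k+h]\le1/h!\quad(h\ge0),\qquad\Pr[M<k-h]\le e^{-h!/4}\quad(0\le h\le k).$$
For $h>k$, the event $M<k-h$ requires that the first offspring flips more than $h-k$ bits and that all other steps are negative. Its probability is at most $(3/4)^{\lambda-1}/(h-k+1)!$.

Since $k\le\lambda$, these bounds give $\mathrm E[(M-k)^2]=O(1)$, which proves the first two claims. For the last, take $h=k/2-O(1)$, so that $h!=\lambda^{1/2-o(1)}$. □

By Lemma 4.1(c), $S\ge1/K$. Since $|L_i|\le J$, we have $\pi_i(s)-\chi(s)=O(e^{-|s|/\ell})$. Therefore $|\theta|\le K$ for every rank-weighted measure.

## 5 AVERAGING INTERACTIONS IS AT MOST QUASI-POLYNOMIAL

In this section we show that the index governs the runtime.

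**Theorem 5.1.** *Assume (A), and consider a rank-weighted measure with index $\theta$.*

*(i) If $\theta\le0$, then $\mathrm E[T]\le e^Kn\ln n$.*

*(ii) If $\theta\ge\delta$, then $\mathrm E[T]\le e^Kn^{1+\theta}$, and for all $t\ge0$,*
$$\Pr[T\le t]\le K^{1+\theta}\left(\min\{d^2,n\}^{-\theta}+t\,n^{-1-\theta}\right).$$
*If also $d\ge K$, then $\mathrm E[T]\ge(n/K)^{1+\theta}$.*

**Corollary 5.2.** *Assume (A), and use the average or the median. Then $\mathrm E[T]\le\exp(\log^{O(1)}n)$ from every start. If $d\ge K$, then*

- *$\mathrm E[T]=\Theta(n^{1+\theta^*})$ for constant $\lambda$;*
- *$\mathrm E[T]=n^{1+\theta^*+o(1)}$ for $\lambda\le\log^{O(1)}n$;*
- *$\mathrm E[T]\ge n^{\Omega((\log\lambda/\log\log\lambda)^2)}$ if $\lambda\to\infty$.*

Uniform initialisation gives $d\ge K$ with probability $1-o(1)$.

The idea of the proof is that a weighted distance $H$ is subject to three effects. It fluctuates without bias inside the quadrants, it gains a fixed expected amount per revolution at the axes, and genetic drift reduces it by about $H/n$ per generation. The last effect brings the process to distance about $\sqrt n$. From there, the ratio of gain to variance decides how rarely the optimum is reached. We make this precise by spreading the gain over the cycle in proportion to the variance.

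**Definition 5.3.** Let $H=\sum_i\mu_{i+1}z_i^+$, so that $\delta\|z\|\le H\le K\|z\|$ and $H\le Kn$. Let
$$Y_q=\mu_{q+2}M_{q+1}-\mu_{q+1}M_{q+2},\qquad V_q=\mu_{q+2}^2\sigma_{q+1}^2+\mu_{q+1}^2\sigma_{q+2}^2.$$

Then $V_q\in[1/K,K]$ and $\sum_qV_q/(\mu_{q+1}\mu_{q+2})=S$.

Suppose the measure is monotone and $z$ is in quadrant $q$. If $J<m$, Lemma 3.1 gives $\Delta z_{q+1}=M_{q+1}$ and $\Delta z_q=-M_{q+2}$. By (1), Lemma 4.1(a) and the independence of the populations,
$$\Delta H=Y_q+\tilde O(e^{-m/\ell}),\qquad\mathrm E[Y_q]=\tilde O(H/n),\qquad\mathrm E[Y_q^2]=V_q+\tilde O(H/n).\tag{3}$$

The first lemma computes the gain at the axes and the damping.

**Lemma 5.4.** *For a rank-weighted measure, let*
$$D_i(s)=w_i\big(\mathrm E_0[(s+M_{i+1})^+-s^+]-\mu_{i+1}\pi_i(s)\big).$$
*Then $D_i(s)=\tilde O(e^{-|s|/\ell})$ and $\sum_i\sum_sD_i(s)/\mu_{i+1}=(\theta+\frac12)S$. For $z$ in cone $i$, there is $g\in[1/K,K]$ with*
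$$\mathrm E[\Delta H]=D_i(z_{i+1})-gH/n+\tilde O(H^{-2}+1/n).$$

**Proof.** For an integer $j$, the expression $(s+j)^+-s^+-j\chi(s)$ vanishes if $|s|>|j|$, and its sum over $s$ is $j^2/2$. Together with the decay of $\pi_i-\chi$, this gives the decay of $D_i$ and
$$\sum_sD_i(s)=w_i\Big(\tfrac12(\sigma_{i+1}^2+\mu_{i+1}^2)-\mu_{i+1}\rho_i\Big).$$
Since $\sum_iw_i\mu_{i+1}=2w_0w_1$, the formula for the double sum follows.

Now take any state with $z_i>0$ and put $s=z_{i+1}$. There $H=\mu_{i+1}z_i+h(s)$, where $h(s)=w_is^+-\mu_is$. Let $Z$ be the step of $z_i$ prescribed by the rule in Lemma 3.2, whether or not its hypothesis holds, and let
$$X_i=\mu_{i+1}Z+h(s+M_{i+1})-h(s).$$
Under the hypothesis of Lemma 3.1 we have $\Delta H=X_i$.

The variable $L_{i+1}$ is independent of the steps of $z_i$, and a single such step has mean $\bar\xi_i-2z_i/n$. Lemma 4.1(b), applied to $M_i$ and $M_{i+2}$, therefore gives
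$$\mathrm E[Z]=\mu_i-w_i\pi_i(s)-g'z_i/n,\qquad g'\in[1/K,K].$$

Next, $h(s+j)-h(s)$ equals $\mu_{i+2}j$ for $s\ge0$ and $-\mu_ij$ for $s<0$, up to a remainder of at most $w_i|j|\mathbf 1[|j|>|s|]\le Ke^{-|s|/(2\ell)}e^{|j|/\ell}$. Apply Lemma 4.1(b) to the linear part and Lemma 4.1(a) to the remainder. For some $g''\in[1/K,K]$,
$$\mathrm E_s[h(s+M_{i+1})]=\mathrm E_0[h(s+M_{i+1})]-g''|s|/n+\tilde O(1/n).$$
Adding the two contributions yields
$$\mathrm E[X_i]=D_i(s)-gH/n+\tilde O(1/n).\tag{4}$$
In cone $i$, the event $\Delta H\ne X_i$ requires $J\ge z_i$ and is negligible. □

The next lemma moves drift from the axes into the quadrants.

**Lemma 5.5.** *Let $D_i(s)=\tilde O(e^{-|s|/K})$ be any four sequences, and put $\Gamma_i=\sum_sD_i(s)/\mu_{i+1}$. Let $a_q=\tilde O(1)$ be such that $t_q=a_q/(\mu_{q+1}\mu_{q+2})$ satisfies $\sum_qt_q=\sum_i\Gamma_i$.*

*Then there are a function $C=\tilde O(1)$ and a number $K_0\ge2\ell$ with the following property, where $\varepsilon=1/H+e^{-m/K_0}$. For every monotone measure and every $z$ in cone $i$ and quadrant $q$,*
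$$\Delta C=\tilde O(\varepsilon),\qquad\mathrm E[\Delta C]=D_i(z_{i+1})-a_q/H+\tilde O(\varepsilon/H+1/n).$$

**Proof.** *Step 1: one half-axis.* Let $M=M_{i+1}$, and consider the Laurent polynomial $\psi(\zeta)=\mathrm E_0[(\zeta^M-1)/(\zeta-1)]$. It satisfies $\psi(1)=\mu_{i+1}\ge\delta$, and $\psi'=\tilde O(1)$ for $|\ln|\zeta||\le1/\ell$. For $|\zeta|=1$, Lemma 4.1(c) gives a $j$ with
$$1-\mathrm{Re}\,\mathrm E_0[\zeta^M]=\tfrac12\mathrm E_0|\zeta^M-1|^2\ge\frac{|\zeta^j-1|^2+|\zeta^{j+1}-1|^2}{2K}\ge\frac{|\zeta-1|^2}{4K}.$$
So on the unit circle, $|\psi(\zeta)|$ is at least both $|\zeta-1|/(4K)$ and $\delta-K|\zeta-1|$. Hence $|\psi|\ge1/K$ there, and then also on an annulus $|\ln|\zeta||\le1/K$.

On a possibly thinner annulus of this form,
$$\frac{1}{\psi(\zeta)}\sum_sD_i(s)\zeta^{-s}=:\sum_s\hat c(s)\zeta^{-s}$$
is analytic and $\tilde O(1)$. By Cauchy's estimates, the real coefficients $\hat c(s)$ are $\tilde O(e^{-|s|/K_0})$ for some $K_0\ge2\ell$. Setting $\zeta=1$ shows that they sum to $\Gamma_i$.

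Put $c_i(s)=\sum_{r<s}\hat c(r)$. Multiplying by $\psi$ and comparing coefficients gives $\mathrm E_0[c_i(s+M)]-c_i(s)=D_i(s)$. Moreover, $|c_i(s+j)-c_i(s)|\le Ke^{-|s|/K_0}e^{|j|/\ell}$. So Lemma 4.1(a) yields
$$\mathrm E_s[c_i(s+M)]-c_i(s)=D_i(s)+\tilde O(1/n).\tag{5}$$

*Step 2: gluing.* In quadrant $q$, the function $\varphi_q=\mu_{q+2}z_{q+1}/H$ runs from $0$ on one bounding half-axis to $1$ on the other. Put $C(0)=0$, and in quadrant $q$ put
$$C=c_q(z_{q+1})+c_{q+1}(z_{q+2})+\kappa_q-t_q\varphi_q,$$
where $\kappa_0=0$ and $\kappa_{q+1}=\kappa_q+\Gamma_q-t_q$. This is consistent modulo 4 because $\sum t_q=\sum\Gamma_i$.

The half-plane $z_i>0$ meets quadrants $i-1$ and $i$. On it,
$$C=c_i(z_{i+1})+A+\tilde O(e^{-z_i/K_0}),$$
where $A=\Gamma_{i-1}+\kappa_{i-1}-t_{i-1}\varphi_{i-1}$ in the former quadrant and $A=\kappa_i-t_i\varphi_i$ in the latter. As a function on the real half-plane, $A$ is continuous. Within each quadrant, its first derivatives are $\tilde O(1/H)$ and its second derivatives are $\tilde O(H^{-2})$.

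*Step 3: the drift.* Let $z$ be in cone $i$ and put $s=z_{i+1}$. Set $\Delta A=0$ on the negligible event $J\ge z_i/2$. Then
$$\Delta C=c_i(s+M_{i+1})-c_i(s)+\Delta A+\tilde O(H^{-2}),\qquad\Delta A=\tilde O(1/H),$$
so $\Delta C=\tilde O(\varepsilon)$.

If $J<m/2$, the move stays in quadrant $q$ and we can expand $\varphi_q$ to first order. The complementary event has indicator $\tilde O(\varepsilon)$. Thus
$$\Delta A=-t_q\,\frac{\mu_{q+2}M_{q+1}-\varphi_qY_q}{H}+\tilde O(\varepsilon/H).$$
By (3) and Lemma 4.1(a), the expectation of this is $-a_q/H+\tilde O(\varepsilon/H+1/n)$. Adding (5) completes the proof. □

Given any $K_0$, we may apply the lemma to $D_i(s)=e^{-|s|/K_0}$, with any permitted $a_q$. This gives a function $B=\tilde O(1)$ with
$$\mathrm E[\Delta B]=e^{-m/K_0}+\tilde O(1/H).\tag{6}$$

We can now reduce the analysis to one dimension. Call a smooth function $\Phi$ on $[1,\infty)$ with $\Phi'>0$ *admissible* if
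$$p(r):=1+r\Phi''(r)/\Phi'(r)$$
satisfies $|p(r)|\le P:=2|\theta|+2$ and $|rp'(r)|\le1$.

**Lemma 5.6.** *For every rank-weighted measure there are a number $K_2$, with $V_q\in[1/K_2,K_2]$ for all $q$, and functions $R^+,R^-\ge1$ with $R^\pm=H+\tilde O(1)$, such that the following holds. If $\Phi$ is admissible, $z$ is in quadrant $q$ and $\|z\|\ge K_2$, then $H/2\le R^\pm\le2H$ and*
$$\mathrm E[\Delta\Phi(R)]\le\frac{\Phi'(R)}R\left(V_q\Big(\theta+\frac{p(R)}2\Big)-\frac{R^2}{K_2n}+\frac{K_2}R\right)\quad\text{for }R=R^-,\tag{7}$$
$$\mathrm E[\Delta\Phi(R)]\ge\frac{\Phi'(R)}R\left(V_q\Big(\theta+\frac{p(R)}2\Big)-\frac{K_2R^2}n-\frac{K_2}R\right)\quad\text{for }R=R^+.\tag{8}$$

**Proof.** Apply Lemma 5.5 to the sequences of Lemma 5.4 with $a_q=(\theta+\frac12)V_q$. This is permitted, since both sums equal $(\theta+\frac12)S$. For $G=H-C$, the two lemmas and (3) give
$$\mathrm E[\Delta G]=\frac{(\theta+\frac12)V_q}H-\frac{gH}n+\tilde O\Big(\frac\varepsilon H+\frac1n\Big),\qquad\mathrm E[(\Delta G)^2]=V_q+\tilde O\Big(\varepsilon+\frac Hn\Big).$$
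Write $\mathcal L_pF=H\,\mathrm E[\Delta F]+\frac{p-1}2\mathrm E[(\Delta F)^2]$. For some $K_1$ and all $|p|\le P$,
$$\mathcal L_pG=V_q(\theta+p/2)-gH^2/n+\mathcal E,\qquad|\mathcal E|\le K_1(\varepsilon+H/n).$$

Take $B$ from (6), with the $K_0$ that appears in $\varepsilon$. Let $G^\pm=G\pm K_1B/H$, with $G^\pm(0)=0$. Since $\Delta(B/H)=\Delta B/H+\tilde O(H^{-2})$,
$$\mathcal L_pG^\pm=V_q(\theta+p/2)-gH^2/n+\mathcal E\pm K_1\varepsilon+\tilde O(1/H).\tag{9}$$

Choose $1\le r_*=\tilde O(1)$ such that always $|G^\pm-H|\le r_*$ and $(P+3)|\Delta G^\pm|\le r_*(1+J)/\ell$. Put $R^\pm=\max\{G^\pm,r_*\}$. If $H\ge4r_*$, the truncation matters only on the negligible event $|\Delta H|\ge H/2$. So (9) then holds for $R^\pm$ too.

Let $R$ be either function. We have $\Phi'''(r)=\big((p-1)(p-2)+rp'\big)\Phi'(r)/r^2$. For $r\ge r_*$, the logarithmic derivative of $\Phi'(r)/r^2$ is at most $(P+3)/r_*$ in absolute value. So this function varies by a factor of at most $eW$ between $R$ and $R+\Delta R$. Taylor's formula gives
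$$\mathrm E[\Delta\Phi(R)]=\frac{\Phi'(R)}R\Big(R\,\mathrm E[\Delta R]+\frac{p(R)-1}2\mathrm E[(\Delta R)^2]+\tilde O(1/R)\Big).$$

Since $\mathrm E[\Delta R]=\tilde O(1/H+H/n)$, the bracket equals $\mathcal L_{p(R)}R+\tilde O(1/H+H/n)$. Now insert (9). The term $\pm K_1\varepsilon$ outweighs the $\varepsilon$-part of $\mathcal E$ in the required direction. Once $H\ge K$, all errors $\tilde O(H/n)$ together are at most $gH^2/(2n)$. This proves (7) and (8). □

**Lemma 5.7.** *For a rank-weighted measure there is a number $K_*$ such that, from every state, the expected time until $\|z\|<K_*$ is at most $Kn\ln n$ if $\theta\le0$, and at most $(Kn)^{1+\theta}$ if $\theta\ge\delta$.*

**Proof.** Choose $K_*\ge K_2$ so that $\|z\|\ge K_*$ implies $R^\pm\ge4K_2^4$. Consider such a state and let $R=R^-$.

Let $\Phi_1'(r)=r^{-2\theta^+-1}e^{2/\sqrt r}$, so that $p(r)=-2\theta^+-r^{-1/2}$. In (7), the term $-V_qR^{-1/2}/2$ outweighs $K_2/R$. Hence
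$$\mathrm E[\Delta\Phi_1(R)]\le-R^{-2\theta^+}/(K_2n).\tag{10}$$
If $\theta\le0$, the values of $\Phi_1(R)$ lie in an interval of length $O(\ln n)$, and additive drift proves the claim.

Now let $\theta\ge\delta$, so that this interval has length $O(1)$. Applying (7) to $\Phi(r)=r^2$ gives $\mathrm E[\Delta(R^2)]\le K_3-R^2/(K_3n)$ for some $K_3$. By concavity of the logarithm,
$$\mathrm E\big[\Delta\big(n\ln(n+R^2)\big)\big]\le\frac{K_3n-R^2/K_3}{n+R^2}.$$
This is always at most $K_3$, and it is at most $-1/(4K_3)$ if $R^2\ge2K_3^2n$. By (10), the potential
$$n\ln(n+R^2)+2K_2K_3\,n\,(2K_3^2n)^\theta\,\Phi_1(R)$$
therefore has drift at most $-1/(4K_3)$ whenever $\|z\|\ge K_*$. Its values lie in an interval of length $(Kn)^{1+\theta}$, and additive drift applies again. □

**Proof of Theorem 5.1.** From a state with $\|z\|<K_*$, the first offspring of the two parents form an optimal pair with probability at least $e^{-K}$, by (2). Restarting Lemma 5.7 after each failure proves both upper bounds, since $|\theta|\le K$.

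For the lower bound, let $R=R^+$ and
$$\Phi_2'(r)=r^{-2\theta-1}e^{-2/\sqrt r}(1+r/\sqrt n)^\delta,\qquad\Psi(r)=\int_r^\infty\Phi_2'(u)\,du.$$
Then $p(r)=-2\theta+r^{-1/2}+\delta r/(r+\sqrt n)$. For $\|z\|\ge K_*$, the bracket in (8) is at least
$$\frac{\delta R}{2K_2(R+\sqrt n)}-\frac{K_2R^2}n.$$
This is non-negative for $R\le r_1:=\delta\sqrt n/(4K_2^2)$. For $R>r_1$ we drop the first term and use that $r^{-2\theta}(1+r/\sqrt n)^\delta$ is decreasing. In both cases,
$$\mathrm E[\Delta\Psi(R)]\le2K_2\,r_1^{-2\theta}/n\le(K/n)^{1+\theta}.$$

Using $1\le1+u/\sqrt n\le(u/r)(1+r/\sqrt n)$ for $u\ge r$, we also obtain
$$\frac{r^{-2\theta}}{2e^2\theta}\le\Psi(r)\le\frac2\delta\min\{r^2,n\}^{-\theta}.$$

Let $\tau\le T$ be the first time that $\|z\|<K_*$. At that time $\Psi(R)\ge K^{-1-\theta}$. If $d\ge K_*$, then initially $R\ge\delta d/2$. Additive drift and Markov's inequality at time $\tau\wedge t$ now give the bound on $\Pr[T\le t]$. If $d<K_*$, that bound is trivial for $K\ge K_*^2$.

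Finally, fix the $K$ in this bound. If $\min\{d^2,n\}\ge(4K)^{1+1/\delta}$, then $T>\frac14(n/K)^{1+\theta}$ with probability at least $1/2$. Enlarging $K$ gives the last claim. □

**Proof of Corollary 5.2.** By Lemmas 3.4 and 4.2, $\theta=\theta^*=\Omega(\min_i\mu_i^2)$. So Theorem 5.1(ii) applies, after decreasing $\delta$ if necessary. We always have $\theta^*\le K\le\log^{O(1)}n$. For polylogarithmic $\lambda$, both $e^K$ and $K^{1+\theta}$ are $n^{o(1)}$. The last item follows from Lemma 4.2. □

For $\alpha=\beta=1/2$ the four directions are alike, and $\theta^*=\mu_0^2/(2\sigma_0^2)$. For constant $\lambda$, coupling each flip indicator with a Poisson$(1/n)$ variable changes the first two moments of $M_0$ by $O(1/n)$. This changes $n^{\theta^*}$ by a factor $1+o(1)$, and gives the formula in the introduction.

## 6 FITNESS BASED ON WORST INTERACTIONS IS NEARLY OPTIMAL

For the worst payoff we can replace the factor $e^K$ by $K$, and match the result with a lower bound for all monotone measures.

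**Theorem 6.1.** *Assume (A).*

*(i) With $f^{\rm wrs}$, we have $\mathrm E[T]\le Kn\ln n$ from every start.*

*(ii) With any monotone measure, we have $\mathrm E[T]\ge n\ln(1+d^2/n)/K$.*

*In particular, for constant $\lambda$ and $d=\Omega(n)$, the measure $f^{\rm wrs}$ takes $\Theta(n\log n)$ expected generations, and no monotone measure is asymptotically faster.*

We first show that the index of $f^{\rm wrs}$ mirrors that of $f^{\rm avg}$. We then treat the final approach to the optimum, where a direct jump is too unlikely when $\lambda$ is large.

**Lemma 6.2.** *The index of $f^{\rm wrs}$ is $-\theta^*+\tilde O(1/n)$, which is negative.*

**Proof.** Here $L_{i+1}=M_{i+1}$. Let
$$F_s(j)=\mathbf 1[s+j>0]+\vartheta_i\mathbf 1[s+j=0]-\chi(s).$$
Then $|F_s(j)|\le e^{(|j|-|s|)/\ell}$ and $\sum_sF_s(j)=j+\vartheta_i-\frac12$. By Lemma 4.1(a),
$$\pi_i(s)-\chi(s)=\mathrm E_0[F_s(M_{i+1})]+\tilde O(e^{-|s|/\ell}|s|/n).$$
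This also holds for infeasible $s$, where $|s|\ge\delta n$. Summing gives $\rho_i=\mu_{i+1}+\vartheta_i-\frac12+\tilde O(1/n)$. Hence $\sum_iw_i\rho_i=2w_0w_1+\tilde O(1/n)$. Finally, $\theta^*=\Omega(1)$. □

**Lemma 6.3.** *Let $1\le r=\tilde O(1)$. With $f^{\rm wrs}$, from any state with $H\le r$, an optimum is sampled within $K$ generations with probability at least $1/K$.*

**Proof.** For bounded $\lambda$ a direct jump suffices, by (2). So we may assume that $\lambda$ exceeds a large constant.

Let $\eta\in(0,1/4)$ be chosen later. Call a state *close* if, for each $i$, an offspring with $z_i\le0$ is created with probability at least $\eta$. In a close state, (2) shows that each population contains an offspring with coordinate exactly $0$ with probability at least $1-e^{-\eta/4}\ge\eta/5$. So an optimum is sampled with probability at least $\eta^2/25$.

Consider a state with $H<2r$ that is not close. For some $i$ we have $z_i>0$, and $\Delta H=X_i$ with probability at least $1-\eta$, where $X_i$ is as in the proof of Lemma 5.4. By Cauchy–Schwarz, the first two moments of $\Delta H$ and $X_i$ differ by $\tilde O(\sqrt\eta)$.

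Given the steps of $z_{i+1}$, the variable $Z$ in $X_i$ is a largest step, a smallest step or a single step. Hence $\mathrm{Var}[X_i]\ge1/K$ by Lemma 4.1(c).

For the mean, write $s=z_{i+1}$, $M=M_{i+1}$ and $\mu=\mu_{i+1}$. If $|M-\mu|<\mu/2$, then
$$(s+M)^+-s^+-\mu\,\mathbf 1[s+M>0]\le(M-\mu)\,\mathbf 1[s\ge-\mu/2].$$
The right-hand side has mean zero under $\mathrm E_0$. Also $\pi_i(s)\ge\Pr_0[s+M>0]-\tilde O(1/n)$ by Lemma 4.1(a). So Lemma 4.2 and Cauchy–Schwarz give $D_i(s)\le\tilde O(\lambda^{-1/6}+1/n)$.

By (4), there is thus a number $K_4$, independent of $\eta$, such that in these states
$$\mathrm E[\Delta H]\le\gamma:=K_4\big(\sqrt\eta+\lambda^{-1/6}+1/n\big),\quad\mathrm E[(\Delta H)^2]\ge\frac2{K_4}-\gamma,\quad\mathrm E[(\Delta H)^4]\le K_4^2.$$
Let $t=\lceil256K_4^4r^2\rceil$ and $\eta=(12tK_4)^{-2}$. Since $\lambda$ and $n$ are large, $\gamma\le1/(4t)$.

Let $\tau$ be the first time that the state is close or has $H\ge2r$. Before $\tau$, the function $(2r-H)^2$ has drift at least $2/K_4-5r\gamma\ge1/K_4$. At time $\tau\wedge t$, it is at most $4r^2$ plus the largest squared increment of $H$ so far. By the fourth-moment bound, the latter has expectation at most $K_4\sqrt t$. Therefore
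$$\mathrm E[\tau\wedge t]\le K_4\big(4r^2+K_4\sqrt t\big)\le t/8,$$
and $\Pr[\tau>t]\le1/8$.

At time $\tau\wedge t$ we also have $\mathrm E[H]\le r+t\gamma\le5r/4$, so $H\ge2r$ with probability at most $5/8$. A close state is thus reached within $t$ generations with probability at least $1/4$. □

**Proof of Theorem 6.1.** Part (i) follows from Lemmas 6.2, 5.7 and 6.3, restarting after each failure.

For (ii), take $B$ from (6) with $K_0=\ell$. By (3), for a suitable $K_5$ the function $R=H+K_5B$ satisfies
$$\mathrm E[\Delta R]\ge-K(1/H+H/n),\qquad\mathrm E[(\Delta R)^2]\le K.$$
Choose $K_6$ such that $H/2\le R\le2H$ whenever $\|z\|\ge K_6$.

The function $\Phi(r)=n\ln(1+r^2/n)$ satisfies $|\Phi''|\le2$ and $\Phi'(r)(1/r+r/n)=2$. Hence $\mathrm E[\Delta\Phi(R)]\ge-K$ as long as $\|z\|\ge K_6$.

For $d\ge K_6$, the initial value of $\Phi(R)$ is at least $\Phi(\delta d/2)\ge\delta^2\Phi(d)/4$. Its value is $\tilde O(1)$ once $\|z\|<K_6$. Additive drift gives $\mathrm E[T]\ge\Phi(d)/K$ for $d\ge K$. For smaller $d$, the claim follows from $T\ge1$ and $\Phi(d)\le d^2$. □

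Our last result locates the boundary between the two behaviours.

**Corollary 6.4.** *Assume (A) and $\lambda\to\infty$, and fix $a\in(0,1)$. The $j$-th worst payoff with $j=\lceil\lambda^a\rceil$ has index $(2a-1+o(1))\theta^*$. If moreover $\lambda\le\log^{O(1)}n$ and $d\ge K$, then $\mathrm E[T]\le n^{1+o(1)}$ for $a<1/2$, while $\mathrm E[T]$ is superpolynomial for $a>1/2$.*

**Proof.** Here $L_{i+1}$ is the $j$-th largest step. Let $h_0$ be the least integer with $h_0!\ge\lambda/j$, so that $h_0\sim(1-a)\ln\lambda/\ln\ln\lambda$. For $h\ge1$, inequality (2) and Markov's inequality give
$$\pi_i(-h)\le\frac{\lambda}{j\,h!},\qquad1-\pi_i(h)\le\frac{\lambda}{(\lambda-j+1)\,h!}.$$
So the terms with $s\le-h_0$ or $s\ge0$ contribute $O(1)$ to $\rho_i$.

For fixed $c<1$ and $1\le h\le ch_0$, the expected number of steps exceeding $h$ is at least $\lambda(\delta/2)^{h+1}/(4(h+1)!)=\omega(j)$. Chebyshev's inequality then gives $\pi_i(-h)=1-o(1)$, uniformly in $h$.

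Thus $\rho_i\sim h_0$, while $w_i\sim2\ln\lambda/\ln\ln\lambda$ by Lemma 4.2. This gives the index. Since $\theta^*\to\infty$, Theorem 5.1 gives the runtimes. □

## 7 CONCLUSIONS

Under (A), the exponential gap between averaging and the worst interaction does not extend to bit strings. For constant population size the gap is polynomial, and its degree is determined by the first two moments of the extreme mutation steps. Large populations make averaging superpolynomial, while the worst interaction still needs only nearly linear time.

Several cases remain open. For polynomially large $\lambda$, our bounds for averaging differ by a quasi-polynomial factor. We do not cover a positive index that tends to zero, or populations too small to overcome genetic drift. It would also be interesting to know whether a similar index exists for games with more than one relevant coordinate per player.
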